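\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\PD}{\mathrm{PD}}

\title{Posterior consistency of Gibbs-type priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gibbs-type priors are generally regarded as consistent whenever the data come from a discrete distribution. We show that this can fail, and we determine when it holds. All Gibbs-type priors of a given index $0\le\alpha<1$ are consistent at a discrete $P_0$ if and only if the atoms of $P_0$ smaller than $\varepsilon$ have total mass $o(1/\log(1/\varepsilon))$. Every distribution of finite entropy has this property. Beyond this threshold we compute the largest possible asymptotic error, and below it, for heavy-tailed $P_0$, the slowest possible decay of the posterior missing mass. Both are attained by a generic prior. For every $\alpha<1$ we also give necessary and sufficient conditions on the prior for consistency at all discrete distributions, at non-atomic distributions, and at all distributions. Finally, if arbitrary changes of measure of the normalized stable process are allowed, the threshold becomes finite entropy exactly. The proofs start from James's description of the posterior distribution.
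\end{abstract}

\noindent\emph{AMS classification.} Primary 62G20, 60G09; secondary 60G57, 60C05.\\
\emph{Keywords.} Posterior consistency, Gibbs partitions, Pitman--Yor process, stable Poisson--Kingman distributions, missing mass, entropy.

\section{Introduction}

Suppose that $X_1,X_2,\ldots$ are drawn independently from an unknown distribution $P_0$ on a Polish space $\Xi$, and are analysed under a prior for a random probability measure $P$. The prior is \emph{consistent} at $P_0$ if, almost surely, the posterior probability of every weak neighbourhood of $P_0$ tends to one. Ferguson's Dirichlet process~\cite{Ferg73}, with parameter $\theta$ and base measure $H$, is consistent at every $P_0$. The reason is visible in its prediction rule
\[
\E[P\mid X_1,\ldots,X_n]=\frac{\theta}{\theta+n}H+\frac{1}{\theta+n}\sum_{i=1}^n\delta_{X_i},
\]
where the weight of $H$ vanishes whatever the data. In general consistency cannot be taken for granted. Freedman~\cite{Fr63,Fr65} showed that it fails for most priors on the integers, in the sense of category. Freedman and Diaconis~\cite{FD83} showed that it can fail for mixtures of Dirichlet priors on the integers, though not when the total masses are bounded.

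The most studied extension of the Dirichlet process is the class of Gibbs-type priors~\cite{GP06,Pit03}, surveyed in~\cite{Deblasi}. Such a prior is specified by a non-atomic base measure $H$, an index $\alpha<1$, and an arbitrary mixing distribution $\nu$ for a scalar parameter. The Pitman--Yor process with $0<\alpha<1$ is the main example. It is consistent at every discrete $P_0$ and inconsistent at every non-atomic $P_0\neq H$~\cite{James08,JLL}. Finer results are in~\cite{FvdV}, and normalized random measures are studied in~\cite{ZH}.

The closest work to ours is that of De Blasi, Lijoi and Pr\"unster~\cite{DLP}. They identify the limit of a Gibbs-type posterior under the assumption that the probability of discovering a new species converges, and they verify this assumption in examples. For $\alpha<0$ they give sufficient conditions for consistency in terms of the tail of $\nu$. Their conclusion, also drawn in~\cite{Deblasi}, is that consistency holds essentially always at a discrete $P_0$ and may fail at a non-atomic one. Linero~\cite{Linero} gives a recent example of the latter failure for a Dirichlet process with random $\theta$. These results give no necessary and sufficient condition on $\nu$ or on $P_0$. In the power law range $0<\alpha<1$ they do not decide consistency for a general $\nu$.

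James~\cite{James23} described the posterior distribution in that range, by treating a Gibbs-type prior as a change of measure of the normalized stable process. His description contains the joint law of the mixing parameter and the mass of the unseen species. We use this law to settle the consistency question with no regularity assumption on $\nu$. For a discrete $P_0$ with masses $\pi_1\ge\pi_2\ge\cdots$, the answer depends on the single number
\begin{equation}\label{kappa}
\kappa=\limsup_{y\to\infty}y\,\tau(y)\in[0,\infty],\qquad \tau(y)=\sum_j\pi_j\mathbb{I}_{\{\pi_j<e^{-y}\}}.
\end{equation}
The entropy of $P_0$ is $\Ent(P_0)=\int_0^\infty\tau(y)\,dy$, so finite entropy implies $\kappa=0$.

For each $0\le\alpha<1$, all Gibbs-type priors are consistent at $P_0$ if and only if $\kappa=0$. When $\kappa>0$, a generic posterior returns infinitely often to the neighbourhood of each $rH+(1-r)P_0$ with $0\le r\le r^*$. Here $r^*$ is an explicit function of $\alpha$ and $\kappa$, and no prior of index $\alpha$ does worse. We also characterize the consistent priors, for every $\alpha<1$. Lastly we ask what happens when the change of measure in~\cite{James23} is replaced by an arbitrary one. The condition $\kappa=0$ is then replaced by $\Ent(P_0)<\infty$.

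\subsection{Outline}
Section~2 recalls Gibbs-type priors and their posterior distributions, and reduces consistency to a statement about the missing mass. Section~3 states the main results, first for a fixed $P_0$ and then for a fixed prior, and proves them. It ends with general changes of measure. Section~4 gives examples.

\section{Gibbs priors, their posteriors and the missing mass}

A species sampling prior is the law of $P=\sum_iP_i\delta_{Z_i}$, where the $P_i$ sum to one and the $Z_i$ are iid from a non-atomic $H$, independently of $(P_i)$. Let the sample contain $K_n=k$ distinct values $\tilde X_1,\ldots,\tilde X_k$, with multiplicities $\mathbf n=(n_1,\ldots,n_k)$. We use the standard version of the posterior~\cite{Pit96}. In it the law of the masses depends on the data only through $\mathbf n$, and the unseen atoms are iid from $H$, independently of the masses. We write $\Pi_n$ and $\E_n$ for posterior probability and expectation, and
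\[
R=1-\sum_{j=1}^kP(\{\tilde X_j\})
\]
for the missing mass. The words ``almost surely'' refer to sampling from $P_0$, and $\|\cdot\|$ is the total variation distance, with values in $[0,1]$.

\subsection{Gibbs partitions and posterior distributions}
The prior is of Gibbs type with index $\alpha<1$ if its exchangeable partition probability function (EPPF) is
\begin{equation}\label{eppf}
p(\mathbf n)=V_{n,k}\prod_{j=1}^k(1-\alpha)_{n_j-1},\qquad V_{n,k}=(n-k\alpha)V_{n+1,k}+V_{n+1,k+1}.
\end{equation}
In this case $\E_nR=V_{n+1,k+1}/V_{n,k}$. As usual we leave aside degenerate components. By \cite[Theorem 12]{GP06}, the prior is then a mixture over a parameter $\Theta\sim\nu$ on $(0,\infty)$ of the following laws.
\begin{itemize}
\item For $0<\alpha<1$, the law $\PD(\alpha|t)$ of the normalized jumps of a stable subordinator given the total $T=t$. The stable density $f_\alpha$ has Laplace transform $e^{-s^\alpha}$, and we use the parameter
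\[
\theta=(\alpha t^{-\alpha})^{1/(1-\alpha)}.
\]
In~\cite{James23}, $T$ has density $hf_\alpha$. The masses then have density $h(T)$ with respect to the normalized stable law $\PD(\alpha,0)$.
\item For $\alpha=0$, the Dirichlet process with parameter $\theta$.
\item For $\alpha<0$, the symmetric Dirichlet law with parameter $|\alpha|$ on $m$ atoms, where $\theta=m|\alpha|$. We assume that $M=\Theta/|\alpha|$ is unbounded, so that every sample has a posterior.
\end{itemize}
To treat the three cases together, put
\[
a=1-\max(\alpha,0),\qquad b=1/a,\qquad N=n-k(1-a)-1.
\]
For $0<r<1$, let $w_\theta(r)=f_\alpha(tr)/f_\alpha(t)$ if $\alpha>0$, and $w_\theta(r)=r^{\theta-1}$ if $\alpha\le0$. Then~\cite{GP06,Pit03}
\begin{equation}\label{lik}
V_{n,k}=\frac{\int\ell\,d\nu}{\Gamma(N+1)},\qquad
\ell(\theta)=\theta^{ak}\chi(\theta)\Lambda(\theta),\qquad
\Lambda(\theta)=\int_0^1(1-r)^Nw_\theta(r)\,dr.
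\end{equation}
Here $\chi=1$ if $\alpha\ge0$. If $\alpha<0$ then $\chi(\theta)=\prod_{i=0}^{k-1}(1-i/m)$, which vanishes for $m<k$ and lies in $[e^{-k},1]$ for $m\ge k$.

The posterior law of $\Theta$ is proportional to $\ell(\theta)\nu(d\theta)$, and that of $P$ is the law of
\begin{equation}\label{post}
RP'+(1-R)\sum_{j=1}^kD_j\delta_{\tilde X_j}.
\end{equation}
Here $P'$ carries the unseen atoms, and $(D_j)\sim\mathrm{Dir}(n_1-\alpha,\ldots,n_k-\alpha)$ is independent of $(\Theta,R,P')$. Moreover
\begin{equation}\label{Rlaw}
\Pi_n(R\in dr\mid\Theta=\theta)=\frac{(1-r)^Nw_\theta(r)}{\Lambda(\theta)}\,dr\quad(\alpha\ge0),
\qquad
\E_n[R\mid\Theta=\theta]=\frac{\theta+k\alpha}{\theta+n}\quad(\alpha\le0).
\end{equation}
For $\alpha\le0$ these facts are classical. For $\alpha>0$ they are \cite[Theorem 3.1]{James23}, written in the variables $(T,R)$ in place of $(TR,R)$. They are statements about $\PD(\alpha|t)$ (see also~\cite{Pit03}), so they apply to singular $\nu$ as well.

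\subsection{Reduction to the missing mass}
The following reduction is essentially that of~\cite{DLP,JLL}. We need a form that does not assume that $\E_nR$ converges. Metrize weak convergence by $d(P,Q)=\sum_i2^{-i}|Pf_i-Qf_i|$, for suitable continuous $f_i$ with $|f_i|\le1$.

\begin{prop}\label{reduce}
Let $P_c$ be the non-atomic part of $P_0$, let $\lambda$ be its mass, and put $P_*=(P_0-\alpha P_c)/(1-\alpha\lambda)$. For any Gibbs-type prior, almost surely,
\[
\E_n\,d\bigl(P,\;RH+(1-R)P_*\bigr)\to0 .
\]
If $P_0$ is discrete, then also $\E_n\bigl|\,\|P-P_0\|-R\,\bigr|\to0$.
\end{prop}

\begin{proof}
Let $|f|\le1$. The posterior second moment of $R(P'f-Hf)$ is at most the expected sum of the squared unseen masses. By~\eqref{eppf} this equals
\[
(1-\alpha)\frac{V_{n+2,k+1}}{V_{n,k}}\le\frac{1-\alpha}{n+1-(k+1)\alpha}=O(1/n).
\]
The variable $\sum_jD_jf(\tilde X_j)$ has variance $O(1/n)$ and mean
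\[
\frac{\sum_if(X_i)-\alpha\sum_jf(\tilde X_j)}{n-\alpha K_n}.
\]
This mean tends to $P_*f$, because the observations from $P_c$ are distinct and only $o(n)$ atoms of $P_0$ are seen. The first claim follows from~\eqref{post}.

If $P_0$ is discrete, the mass that $\sum_jD_j\delta_{\tilde X_j}$ gives to each fixed atom converges in posterior $L^1$ to its true mass. Dominated convergence gives $\E_n\|\sum_jD_j\delta_{\tilde X_j}-P_0\|\to0$. Since $P'$ and $P_0$ are mutually singular, the second claim follows.
\end{proof}

We have $P_*=P_0$ if $P_0$ is discrete, if it is non-atomic, or if $\alpha=0$. In these cases, provided $P_0\ne H$, consistency is equivalent to $\E_nR\to0$ almost surely. At a discrete $P_0$ it then holds in total variation.

For discrete $P_0$ put $\Phi_n=\sum_j\{1-(1-\pi_j)^n\}$. It is known that $\Phi_n=o(n)$ and that $K_n/\Phi_n\to1$ almost surely~\cite{Karlin,GHP}. The inequalities $nx(1-nx/2)\le1-(1-x)^n\le\min(1,nx)$ give, for $0<\varepsilon<1$,
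\begin{equation}\label{Phi}
(1-n^{-\varepsilon})\,\tau\bigl((1+\varepsilon)\log n\bigr)\le\frac{\Phi_n}{n}\le\tau\bigl((1-\varepsilon)\log n\bigr)+n^{-\varepsilon}.
\end{equation}
Since $\tau$ is monotone, it follows that
\begin{equation}\label{Kn}
\limsup_{n\to\infty}\frac{K_n\log n}{n}=\limsup_{n\to\infty}\frac{\Phi_n\log n}{n}=\kappa\qquad\text{almost surely.}
\end{equation}

\section{Posterior consistency of Gibbs-type priors}

For $0<r<1$ define
\begin{equation}\label{J}
\varphi(r)=\int_r^1v^{-b}\,dv,\qquad\xi(r)=\frac{r^b}{1-r},\qquad J(r)=-\log(1-r)+\xi(r)\varphi(r).
\end{equation}
For $0<\alpha<1$ this reads
\[
J(r)=-\log(1-r)+\frac{1-\alpha}{\alpha}\,\frac{r-r^{1/(1-\alpha)}}{1-r},
\]
and for $\alpha\le0$ the last term is $-r\log r/(1-r)$. A change of variable gives
\begin{equation}\label{xiphi}
\xi(r)\varphi(r)=\int_0^1\Bigl(1+v\,\frac{1-r}{r}\Bigr)^{-b}dv\;\ge\;2^{-b}r,
\end{equation}
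where the inequality comes from $v\le r$. Thus $J$, like $\xi$, is an increasing bijection from $(0,1)$ to $(0,\infty)$. We set $J(0)=0$ and $J(1)=\infty$.

The probability densities on $(0,\infty)$ form a complete metric space under the $L^1$ distance. A property holds for \emph{generic} $\nu$ if it holds on a countable intersection of dense open subsets of this space. Such an intersection is dense, by Baire's theorem. For $\alpha>0$ the space is isometric to that of the functions $h$, with the $L^1(f_\alpha)$ distance.

\subsection{A first description: the distributions recovered by every prior}

\begin{thm}\label{thm1}
Let $P_0$ be discrete and $0\le\alpha<1$. Define $r^*\in[0,1]$ by
\[
J(r^*)=(1-\alpha)\kappa .
\]
\begin{enumerate}
\item For every $\nu$ and every $\varepsilon>0$, almost surely $\Pi_n(\|P-P_0\|>r^*+\varepsilon)\to0$.
\item For generic $\nu$, almost surely, the point mass at $rH+(1-r)P_0$ is a weak limit point of the posterior distributions for every $r\in[0,r^*]$.
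\end{enumerate}
In particular, all Gibbs-type priors of index $\alpha$ are consistent at $P_0$ if and only if $\kappa=0$. For $\alpha<0$, they are all consistent at $P_0$ if and only if $P_0$ has finite support.
\end{thm}

\begin{rem}
The threshold comes from comparing two explanations of the data. A value of $\Theta$ of order $n$, which leaves a missing mass $r$, pays a factor of about $e^{-nJ(r)}$ in likelihood for having produced so few species. A bounded $\Theta$ pays about $n^{-(1-\alpha)K_n}$ for having produced so many. Intermediate values fit better than either, but $\nu$ need not charge them.
\end{rem}

The same comparison is exact below the threshold. Under a Pitman--Yor prior, $\E_nR\sim\alpha\Phi_n/n$ when $P_0$ is discrete with infinite support. The next result gives the largest factor by which another mixing distribution can inflate this.

\begin{thm}\label{thm2}
Let $0<\alpha<1$, and let $P_0$ be discrete with $\kappa=0$ and $\Phi_n/n^\alpha\to\infty$. Put
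\[
r_n=\frac{\alpha\Phi_n}{n}\,\log\frac{\Phi_n}{n^\alpha}.
\]
\begin{enumerate}
\item For every $\nu$ and every $\varepsilon>0$, almost surely $\Pi_n(R>(1+\varepsilon)r_n)\to0$.
\item For generic $\nu$, almost surely, every point mass in $[0,1]$ is a weak limit point of the posterior laws of $R/r_n$.
\end{enumerate}
\end{thm}

\subsection{A second description: the priors that recover every distribution}

We now fix the prior. For integers $j\ge1$ put
\[
\omega_j(\theta)=\min(1,\theta/j)^j\quad(\alpha\ge0),\qquad\omega_j(\theta)=\mathbb I_{\{\theta\ge j\}}\quad(\alpha<0).
\]

\begin{thm}\label{thm3}
A Gibbs-type prior of index $\alpha<1$ is consistent at every discrete $P_0$ if and only if there is $L>1$ such that, for all large $j$,
\begin{equation}\label{G}
\int_{\theta>Lj}(j/\theta)^{Lj}\,\nu(d\theta)\;\le\;\int_{\theta\le Lj}\omega_j(\theta)\,\nu(d\theta).
\end{equation}
If there is no such $L$, then for some discrete $P_0$ the posterior converges almost surely along a subsequence to the point mass at $H$.
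\end{thm}

Condition~\eqref{G} excludes long gaps in the tail of $\nu$. Simple sufficient conditions are given in Section~4.

\begin{thm}\label{thm4}
Let $P_0\neq H$ be non-atomic.
\begin{enumerate}
\item For $0\le\alpha<1$, the prior is consistent at $P_0$ if and only if $\Theta$ has all moments and
\begin{equation}\label{D}
\E[\Theta^{n+1}]/\E[\Theta^{n}]=o(n).
\end{equation}
\item For $\alpha<0$, the prior is consistent at $P_0$ if and only if, for every $\varepsilon>0$,
\begin{equation}\label{Dminus}
n^{-1}\log\Prob\bigl(M\ge(1+\varepsilon)n\mid M\ge n\bigr)\to-\infty.
\end{equation}
\end{enumerate}
A Gibbs-type prior is consistent at every probability measure on $\Xi$ if and only if $\alpha=0$ and \eqref{D} holds.
\end{thm}

\subsection{Uniform estimates for the posterior components}
Since $\nu$ is arbitrary, we need bounds that are uniform in $\theta$. Below, $c$ and $C$ are positive constants that never depend on $n$, $k$, $\theta$ or $u$. Let $\rho$ be the inverse of $\xi$, and put $I(x)=J(\rho(x))$.

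\begin{prop}\label{est}
For all large $n$, all $1\le k\le n$, $\theta>0$ and $0<u<1$, the following hold.
\begin{enumerate}
\item $c\,n^{-1}(1-u)^{N+1}e^{-\theta\varphi(u)}\le\Lambda(\theta)\le\Gamma(a)\theta^{-a}$.
\item If $\theta\ge2b$, then $\Lambda(\theta)\le Cn^be^{-NI(\theta/N)}\le Cn^b(1+\theta/n)^{-N}$.
\item If $\alpha\ge0$ and $0<\varepsilon<1$, then, with constants depending on $\varepsilon$,
\begin{align*}
\Pi_n(R>(1+\varepsilon)u\mid\Theta=\theta)&\le Cn^{b+1}e^{-cnu}\quad\text{for }\theta\le N\xi(u),\\
\Pi_n(R<(1-\varepsilon)u\mid\Theta=\theta)&\le Cn^{b+1}e^{-cnu}\quad\text{for }\theta\ge N\xi(u).
\end{align*}
\end{enumerate}
\end{prop}

\begin{proof}
We first show that
\begin{equation}\label{w}
c\,e^{-\theta\varphi(r)}\le w_\theta(r)\le Cr^{-b}e^{-\theta\varphi(r)}.
\end{equation}
This is clear for $\alpha\le0$. For $\alpha>0$ put $\gamma=(1-\alpha)/\alpha$ and $F(\theta)=tf_\alpha(t)e^{\gamma\theta}$. Note that $\gamma\theta=(1-\alpha)(\alpha/t)^{\alpha/(1-\alpha)}$. The function $F$ is positive and continuous. By the classical asymptotics of $f_\alpha$ \cite[Chapter 2]{Zol}, it is asymptotic to a multiple of $\theta^{a}$ at $0$ and to a multiple of $\theta^{1/2}$ at $\infty$. Hence $c\le F(y\theta)/F(\theta)\le Cy$ for $y\ge1$. Replacing $t$ by $tr$ replaces $\theta$ by $\theta r^{1-b}$, and $\varphi(r)=\gamma(r^{1-b}-1)$. Therefore
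\[
w_\theta(r)=r^{-1}\,\frac{F(\theta r^{1-b})}{F(\theta)}\,e^{-\theta\varphi(r)},
\]
which gives~\eqref{w}.

For the lower bound in part 1, integrate~\eqref{w} over $r>u$ and use that $\varphi$ decreases. For the upper bound, note that $N\ge a-1$ and that $V_{1,1}=1$ in~\eqref{lik} when $\nu=\delta_\theta$.

Now put $x=\theta/N$, $\rho=\rho(x)$ and $G(r)=-\log(1-r)+x\varphi(r)$. Then
\[
(1-r)^Ne^{-\theta\varphi(r)}=e^{-NG(r)},\qquad G'(r)=\frac{1-x/\xi(r)}{1-r}.
\]
So $G$ has its minimum $I(x)$ at $\rho$. Since $\xi(r)/r$ increases,
\begin{equation}\label{slope}
G'(r)\ge1-u/r\quad(\rho\le u\le r),\qquad -G'(r)\ge u/r-1\quad(r\le u\le\rho).
\end{equation}
Integrating with $u=\rho$ gives $e^{-N(G(r)-I(x))}\le(ye^{1-y})^{N\rho}$, where $y=r/\rho$. Also $\rho\ge\rho^b=x(1-\rho)$, so $\rho\ge x/(1+x)$. If $\theta\ge2b$ and $N\ge2b$, it follows that $N\rho\ge b$. As $ye^{1-y}\le1$, we get
\[
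r^{-b}e^{-N(G(r)-I(x))}\le(e/\rho)^b\le(en)^b.
\]
With~\eqref{w} this gives the first bound in part 2. The second follows from $I(x)\ge-\log(1-\rho)\ge\log(1+x)$.

In part 3 we may assume $Nu\ge2b/\varepsilon$, because $N\ge an-1$ and the bounds are otherwise trivial. In particular $u\ge1/n$. For the first bound we have $\rho\le u$, and we may assume $(1+\varepsilon)u<1$, so that $1-u\ge\varepsilon/2$. By \eqref{w} and~\eqref{slope},
\[
\int_{(1+\varepsilon)u}^1(1-r)^Nw_\theta(r)\,dr\le Cu^{-b}e^{-NG(u)-Nu\{\varepsilon-\log(1+\varepsilon)\}},
\]
while part 1 gives $\Lambda(\theta)\ge cn^{-1}e^{-NG(u)}$.

For the second bound we have $u\le\rho$. Put $u'=(1-\varepsilon/2)u$. Integration over $[u',u]$ gives $\Lambda(\theta)\ge cue^{-NG(u')}$. For $r\le u'$, \eqref{slope} gives $G(r)-G(u')\ge\frac12\varepsilon u\log(u'/r)$. Hence
\[
\int_0^{(1-\varepsilon)u}(1-r)^Nw_\theta(r)\,dr\le Cu^{-b}e^{-NG(u')}(1-\varepsilon/2)^{N\varepsilon u/2-b}.
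\]
In both cases the claim follows from~\eqref{Rlaw}.
\end{proof}

We record two consequences, valid for all $\alpha<1$. First, by part 3 and~\eqref{Rlaw}, in posterior probability
\begin{equation}\label{ThetaR}
\Theta/n\to0\ \text{ implies }\ R\to0,\qquad\Theta/n\to\infty\ \text{ implies }\ R\to1.
\end{equation}
Second, since $N-ak=n-k-1$, part 2 gives for $\theta\ge2b$
\begin{equation}\label{U}
n^{-ak}\ell(\theta)\le Cn^b\chi(\theta)(\theta/n)^{ak}(1+\theta/n)^{-N}\le Cn^b(1+\theta/n)^{-(n-k-1)}.
\end{equation}

\begin{prop}\label{upper}
Fix $0\le\alpha<1$ and $\nu$. For large $n$,
\begin{equation}\label{Z}
\int\ell\,d\nu\ge\exp\{-C(k+n^\alpha+\log n)\}.
\end{equation}
If moreover $Nu\ge2^bk$ and $N\xi(u)\ge2b$, then
\[
\Pi_n\bigl(\Theta\ge N\xi(u)\bigr)\le\exp\bigl\{ak\log(n\xi(u))-NJ(u)+C(k+n^\alpha+\log n)\bigr\}.
\]
\end{prop}

\begin{proof}
Choose $A>1$ with $\nu([1/A,A])>0$. On this interval apply Proposition~\ref{est}(1) with $u=n^{-a}$, for which $nu=n^\alpha$ and $\varphi(u)\le C(n^\alpha+\log n)$. This proves~\eqref{Z}.

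Since $I(x)$ is the minimum of $G$, we have $I'(x)=\varphi(\rho(x))$. So $xI'(x)\ge2^{-b}\rho(x)$ by~\eqref{xiphi}. The assumption $Nu\ge2^bk$ therefore makes $ak\log\theta-NI(\theta/N)$ non-increasing for $\theta\ge N\xi(u)$. Bound $\ell$ on this range by Proposition~\ref{est}(2), and divide by~\eqref{Z}.
\end{proof}

The next result shows that this bound is attained. The use of category follows Freedman~\cite{Fr65}, and the use of components with a very large concentration parameter goes back to~\cite{FD83}.

\begin{prop}\label{lower}
Let $0\le\alpha<1$ and let $P_0$ be discrete. Let $u_n>0$ be non-random numbers indexed by an infinite set $\mathcal N$ of integers, with $\sup u_n<1$ and $nu_n/\log n\to\infty$. Put
\[
B_n=aK_n\log(n\xi(u_n))-nJ(u_n),
\]
and suppose that $B_n/(K_n+\log n)\to\infty$ almost surely along $\mathcal N$. Then for generic $\nu$ there is a subsequence of $\mathcal N$ along which, almost surely, $R/u_n\to1$ in posterior probability.
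\end{prop}

\begin{proof}
Let $\mathcal U_i$ be the set of $\nu$ for which there is $n\in\mathcal N$, $n\ge i$, with
\[
\E_{P_0}\Pi_n\bigl(|R/u_n-1|>1/i\bigr)<2^{-i}.
\]
For fixed $n$ and $k$, a posterior probability is a ratio of bounded linear functionals of $\nu$, with a positive denominator. So $\mathcal U_i$ is open. If $\nu\in\bigcap_i\mathcal U_i$, the corresponding posterior probabilities are almost surely summable over $i$, which gives the conclusion. It remains to show that $\mathcal U_i$ is dense.

Let $\nu_0$ be supported in some $(0,A]$ with $A>1$, and let $0<\eta<1$. Let $\sigma_n$ be the uniform law on $[(n-1)\xi(u_n),n\xi(u_n)]$, and put $\nu_n=(1-\eta)\nu_0+\eta\sigma_n$. Proposition~\ref{est}(1) gives
\begin{equation}\label{spike}
\int\ell\,d\nu_0\le\Gamma(a)A^{K_n},\qquad\int\ell\,d\sigma_n\ge cn^{-1}e^{B_n}.
\end{equation}
Under the prior $\nu_n$ and at sample size $n$, the posterior weight of $\sigma_n$ therefore tends to one almost surely.

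Fix a small $\varepsilon>0$. Since $N\le n-1$, $N/n\to1$ and $\xi(r)/r$ increases, the support of $\sigma_n$ eventually lies in $[N\xi(u_n),N\xi((1+\varepsilon)u_n)]$. By Proposition~\ref{est}(3), $R/u_n\to1$ in posterior probability under $\nu_n$. Bounded convergence gives $\nu_n\in\mathcal U_i$ for large $n\in\mathcal N$. The $L^1$ distance from $\nu_n$ to $\nu_0$ is at most $2\eta$, and the laws $\nu_0$ are dense.
\end{proof}

\subsection{Proof of Theorems \ref{thm1} and \ref{thm2}}

\begin{proof}[Proof of Theorem~\ref{thm1}]
In part 1 we may assume $r^*<1$. Fix $u\in(r^*,1)$. Since $K_n=o(n)$, Proposition~\ref{upper} and~\eqref{Kn} give
\[
\limsup_n n^{-1}\log\Pi_n\bigl(\Theta\ge N\xi(u)\bigr)\le a\kappa-J(u)<0.
\]
Now apply Proposition~\ref{est}(3), let $u\downarrow r^*$, and use Proposition~\ref{reduce}.

In part 2 we may assume $r^*>0$, since otherwise it follows from part 1. Choose $\mathcal N$ along which $\Phi_n\log n/n\to\kappa$. For a rational $r\in(0,r^*)$ take $u_n=r$. Along $\mathcal N$ we have $B_n/n\to a\kappa-J(r)\in(0,\infty]$, so Proposition~\ref{lower} applies. By Proposition~\ref{reduce}, the point mass at $rH+(1-r)P_0$ is a limit point of the posterior. There are countably many rationals and the set of limit points is closed, so part 2 follows.

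Let $\alpha<0$. If $P_0$ has finite support, then $K_n=k$ is eventually constant. Choose an atom of $\nu$ with $m\ge k$. Proposition~\ref{est}(1) with $u=1/n$ gives $\int\ell\,d\nu\ge n^{-C}$. By~\eqref{U}, $\ell$ is exponentially small in $n$, uniformly over $\theta\ge\varepsilon n$. Thus $\Theta/n\to0$, and~\eqref{ThetaR} gives consistency.

If the support is infinite, then $K_n\to\infty$. Start from $m_0=1$. Given $m_{i-1}$, choose a sample size $s_i>m_{i-1}$ at which $K_{s_i}\le m_{i-1}$ has probability at most $2^{-i}$, and put $m_i=is_i$. Let $M$ have support $\{m_i\}$. Almost surely, for all large $i$, the posterior at time $s_i$ is carried by $M\ge is_i$. So $R\to1$ along $(s_i)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm2}]
Put $z_n=\Phi_n/n^\alpha$. By~\eqref{Kn}, $r_n\to0$. Fix $y>0$ and take $u_n=yr_n$. Since $J(u)\sim u/\alpha$ as $u\to0$,
\[
NJ(u_n)\sim nJ(u_n)\sim y\,\Phi_n\log z_n,\qquad(n\xi(u_n))^a\sim y\alpha\,z_n\log z_n .
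\]
Hence $aK_n\log(n\xi(u_n))\sim\Phi_n\log z_n$ almost surely. Also $K_n+n^\alpha+\log n=O(\Phi_n)$, and $Nu_n/K_n$, $N\xi(u_n)$ and $nu_n/\log n$ all tend to infinity. So $B_n$ and the exponent in Proposition~\ref{upper} are both
\[
(1-y+o(1))\,\Phi_n\log z_n .
\]
For $y>1$, Propositions~\ref{upper} and~\ref{est}(3) give part 1. For rational $y<1$, Proposition~\ref{lower} applies, and part 2 follows as before.
\end{proof}

\subsection{Proof of Theorems \ref{thm3} and \ref{thm4}}

\begin{proof}[Proof of Theorem~\ref{thm3}]
Write $\bar\ell=n^{-ak}\ell$, and let $S_j$ be the right side of~\eqref{G}.

Suppose that~\eqref{G} holds and that $k=o(n)$. Then $S_j>0$ for large $j$; when $\alpha<0$ this is because the left side of~\eqref{G} is positive. Fix $0<\varepsilon<1$ and $0<\delta<\varepsilon/(2L)$, and put $j=\lceil\delta n\rceil$. For large $n$ we have $j\ge k\max(1,|\alpha|)$, and so
\[
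\chi(\theta)(\theta/n)^{ak}\ge(\delta/e)^k\omega_j(\theta).
\]
Apply Proposition~\ref{est}(1) with $u=\rho(2L\delta)$ on the range $\theta\le Lj\le n\xi(u)$. This gives
\[
\int\bar\ell\,d\nu\ge S_j\,e^{-nI(2L\delta)-o(n)}.
\]
For $\theta>\varepsilon n$ we have $\theta>Lj$ and $(1+\theta/n)^{-1}\le j/(\delta\theta)$. So~\eqref{U} gives
\[
\bar\ell(\theta)\le Cn^b\,\delta^{-Lj}(j/\theta)^{Lj}(1+\varepsilon)^{-(n-k-1-Lj)}.
\]
Integrating and using~\eqref{G}, we obtain
\[
\limsup_n n^{-1}\log\Pi_n(\Theta>\varepsilon n)\le I(2L\delta)+L\delta\log(1/\delta)-(1-L\delta)\log(1+\varepsilon).
\]
This is negative for small $\delta$. By~\eqref{ThetaR}, the prior is consistent at every discrete $P_0$.

Conversely, suppose that no $L$ works. For $i\ge2$ choose increasing integers $j_i$ at which~\eqref{G} fails with $L=i^2$. Put $s_i=ij_i$ and $s_1=1$. Define $P_0$ by dividing, for each $i\ge1$, the mass $i^{-1/2}-(i+1)^{-1/2}$ equally among $s_i$ new atoms. The atoms of size at most $1/s_i$ have total mass at least $i^{-1/2}$. Hence $\Phi_{s_i}\ge j_i\sqrt i/2$.

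From now on let $n=s_i$, $j=j_i$, $L=i^2$ and $k=K_n$, so that $Lj=in$. Almost surely $k/j\to\infty$ and $k=o(n)$. For $2b\le\theta\le Lj$ and large $i$, \eqref{U} gives $\bar\ell(\theta)\le Cn^b\omega_j(\theta)$. For $\theta<j$ this uses $ak\ge j$ if $\alpha\ge0$, and $\chi(\theta)=0$ if $\alpha<0$.

The range $\theta<2b$ contributes nothing if $\alpha<0$. If $\alpha\ge0$, Proposition~\ref{est}(1) bounds its contribution by $C^kj^{-j}$, whereas $S_j\ge c^jj^{-j}$. Altogether,
\[
\int_{\theta\le in}\bar\ell\,d\nu\le e^{o(n)}S_j.
\]
For $\theta>in$, take $u=1-n/\theta\ge1/2$ in Proposition~\ref{est}(1). Then $\theta\varphi(u)\le2^bn$, and
\[
\bar\ell(\theta)\ge e^{-Cn}(j/\theta)^n\ge e^{-Cn}\,i^{2(i-1)n}(j/\theta)^{Lj}.
\]
Since~\eqref{G} fails, $\Pi_n(\Theta>in)\to1$. Thus $R\to1$ along $(s_i)$, and Proposition~\ref{reduce} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm4}]
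For non-atomic $P_0$ we have $k=n$. With $v_n=V_{n,n}$, consistency means that $\E_nR=v_{n+1}/v_n\to0$.

\emph{Part 1.} Here $N=an-1$. Suppose that~\eqref{D} holds. Moments are log-convex, so the law proportional to $\theta^{an}\nu(d\theta)$ has mean at most $\E[\Theta^{n+1}]/\E[\Theta^n]=o(n)$. For any $\delta>0$ it eventually gives mass at least $1/2$ to $\theta\le\delta N$. Parts 1 and 2 of Proposition~\ref{est}, with $u=\rho(\delta)$, yield
\[
\Pi_n(\Theta\ge2\delta N)\le\frac{Cn^{b+1}}{1-\rho(\delta)}\,e^{-N\{I(2\delta)-I(\delta)\}}\to0.
\]
Consistency follows from~\eqref{ThetaR}.

Conversely, suppose that $v_{n+1}/v_n\to0$. Take $u=(n+\theta)/(2n+\theta)$ in Proposition~\ref{est}(1), so that $\theta\varphi(u)\le2^bn$. Then~\eqref{lik} and Stirling's formula give a constant $A$ such that, for large $n$,
\[
\E[\min(1,\Theta/n)^{an}]\le A^nv_n.
\]
In particular $\Prob(\Theta\ge jn)\le A^{jn}v_{jn}$ for $j\ge1$. For large $n$ we also have $v_{jn}\le(4A)^{-(j-1)n}v_n$ for all $j\ge1$. So $\mu_n=\E[(\Theta/n)^{an}]$ satisfies
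\[
\mu_n\le A^nv_n+\sum_{j\ge1}(j+1)^n\,\Prob(\Theta\ge jn)\le A^nv_n+\sum_{j\ge1}(2A)^{jn}v_{jn}\le C^nv_n .
\]
Thus all moments are finite. In the other direction, Proposition~\ref{est}(1) and the inequality $\E[\Theta^{a(n-1)}]\E[\Theta^a]\le\E[\Theta^{an}]$ give
\[
v_n\le\Gamma(a)\E[\Theta^{a(n-1)}]/\Gamma(an)\le C^n\mu_n .
\]
Hence $(\mu_{2n}/\mu_n)^{1/n}\le C(v_{2n}/v_n)^{1/n}\to0$. By log-convexity, for $an\ge1$,
\[
\frac{\E[\Theta^{an+1}]}{\E[\Theta^{an}]}\le\Bigl(\frac{\E[\Theta^{2an}]}{\E[\Theta^{an}]}\Bigr)^{1/(an)}=4n\Bigl(\frac{\mu_{2n}}{\mu_n}\Bigr)^{1/(an)}=o(n).
\]
Since $\E[\Theta^{s+1}]/\E[\Theta^s]$ is non-decreasing in $s$, this proves~\eqref{D}.

\emph{Part 2.} By~\eqref{Rlaw}, consistency is equivalent to $M/n\to1$ in posterior probability. Given $M=yn\ge n$, the probability of $n$ distinct values is
\[
W_n(y)=\prod_{i=0}^{n-1}\frac{yn-i}{yn+i/|\alpha|}=e^{-n\Psi(y)+o(n)},\qquad\Psi(y)=\int_0^1\log\frac{y+s/|\alpha|}{y-s}\,ds,
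\]
where the asymptotic form is for fixed $y$. The function $W_n$ is non-decreasing on $[1,\infty)$ and at most one. Also $\Psi(1)<\infty$, and $\Psi'(y)\to-\infty$ as $y\downarrow1$. Condition~\eqref{Dminus} is sufficient because
\[
\Pi_n\bigl(M\ge(1+\varepsilon)n\bigr)\le\Prob\bigl(M\ge(1+\varepsilon)n\mid M\ge n\bigr)/W_n(1).
\]

Conversely, assume consistency and fix $\eta>0$. For large $n$, the event $M\ge(1+2\eta)n$ has smaller posterior probability than $M\le(1+\eta)n$. By the monotonicity of $W_n$, for large $n$,
\[
\Prob\bigl(M\ge(1+2\eta)n\bigr)\le e^{-n\zeta(\eta)/2}\,\Prob(M\ge n),\qquad\zeta(\eta)=\Psi(1+\eta)-\Psi(1+2\eta)>0.
\]
Iterate this $l=\lfloor\log(1+\varepsilon)/(3\eta)\rfloor$ times, replacing $n$ by $\lceil(1+2\eta)n\rceil\le(1+3\eta)n$ at each step. The limit superior of the left side of~\eqref{Dminus} is then at most $-l\zeta(\eta)/2$. This tends to $-\infty$ as $\eta\to0$, because $\zeta(\eta)/\eta\to\infty$.

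\emph{The last statement.} Let $\alpha=0$. The posterior of $\Theta$ is stochastically increasing in $k$, so $\E_nR$ is largest at $k=n$. By part 1 and Proposition~\ref{reduce}, \eqref{D} is necessary and sufficient for consistency at every distribution.

Let $\alpha\neq0$, and take $P_0$ with $0<\lambda<1$ and $P_c\ne\lambda H$. By Proposition~\ref{reduce}, consistency would give $P_0=rH+(1-r)P_*$ for some $r\in[0,1]$. Comparing discrete parts gives $r=\alpha\lambda$. Comparing non-atomic parts then gives $P_c=\lambda H$, a contradiction.
\end{proof}

\subsection{General changes of measure and finite entropy}
The density $h(T)$ in~\cite{James23} depends on the masses only through $T$. The second part of the next theorem shows what this restriction contributes to consistency. The first part allows any prior on $(\alpha,\Theta)$ that charges $0\le\alpha<1$.

\begin{thm}\label{thm5}
Let $P_0$ be discrete.
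\begin{enumerate}
\item Suppose that $\kappa=0$. Consider any mixture of species sampling priors with base measure $H$ in which the Gibbs-type priors with $0\le\alpha<1$ have positive total weight. This mixture is consistent at $P_0$ in total variation.
\item Let $0<\alpha<1$. The species sampling priors whose ranked masses have a positive density with respect to $\PD(\alpha,0)$ are all consistent at $P_0$ if and only if $\Ent(P_0)<\infty$.
\end{enumerate}
\end{thm}

\begin{proof}
For large $n$ put
\[
q_j=\frac{n_j-1}{n-k},\qquad q=\sum_jq_j\delta_{\tilde X_j},\qquad Q_j=P(\{\tilde X_j\}),\qquad\Delta=\sum_jq_j\log\frac{q_j}{Q_j}.
\]
Almost surely $\|q-P_0\|\to0$, and $\liminf\Ent(q)\ge\Ent(P_0)$ by Fatou's lemma. For any species sampling prior with EPPF $p$, Bayes' formula reads
\[
p(\mathbf n)\,\E_nf(Q_1,\ldots,Q_k)=\E\sum_{i_1,\ldots,i_k\text{ distinct}}f(P_{i_1},\ldots,P_{i_k})\prod_jP_{i_j}^{n_j}.
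\]
Now $e^{(n-k)\Delta}\prod_jQ_j^{n_j-1}=e^{-(n-k)\Ent(q)}$, and $\sum\prod_jP_{i_j}\le1$. Writing $\bar p=p(\mathbf n)e^{(n-k)\Ent(q)}$, we conclude that
\begin{equation}\label{key}
\bar p\;\E_ne^{(n-k)\Delta}\le1.
\end{equation}
Pinsker's inequality gives $\Delta\ge2\|q-P\|^2$. So the prior is consistent in total variation whenever $\bar p\ge e^{-o(n)}$ almost surely.

For $0\le\alpha<1$ we have
\[
(1-\alpha)_{n_j-1}\ge\frac{a\,(n_j-1)!}{n_j}\ge\frac{a}{n_j}\Bigl(\frac{n_j-1}{e}\Bigr)^{n_j-1},\qquad\prod_jn_j\le(n/k)^k=e^{o(n)}.
\]
By \eqref{eppf}, \eqref{lik} and Stirling's formula, a Gibbs-type prior therefore satisfies
\begin{equation}\label{pbar}
\bar p\ge e^{-o(n)}\,n^{-ak}\int\ell\,d\nu,
\end{equation}
where the $o(n)$ term does not depend on $\nu$.

\emph{Part 1.} By~\eqref{Kn}, almost surely $K_n\log n=o(n)$. On this event \eqref{Z} and~\eqref{pbar} show that $e^{\varepsilon n}\bar p\to\infty$, for every $\varepsilon>0$ and every Gibbs-type prior with $0\le\alpha<1$. By Fatou's lemma the same holds for the mixture.

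\emph{Part 2, finite entropy.} This is the Kullback--Leibler argument of Freedman~\cite{Fr63} and Schwartz~\cite{Schwartz}. Under $\PD(\alpha,0)$ the masses in size-biased order are $\tilde P_j=Y_j\prod_{i<j}(1-Y_i)$, with independent $Y_j\sim\mathrm{Beta}(1-\alpha,j\alpha)$~\cite{PY97}. With $\bar\pi_j=\sum_{i>j}\pi_i$, put
\[
\Sigma=-\sum_j\pi_j\log\tilde P_j=\sum_j\bigl\{-\pi_j\log Y_j-\bar\pi_j\log(1-Y_j)\bigr\}.
\]
We have $\E[-\log\tilde P_j]\le C\log(j+1)$ and $\pi_j\le1/j$, so finite entropy gives $\E\Sigma<\infty$. The terms of the last sum are independent and non-negative, and their essential infima add up to $\Ent(P_0)$. Hence the event $\Sigma<\Ent(P_0)+\varepsilon$ has positive probability for every $\varepsilon>0$. It keeps positive probability under the prior, whose density is positive.

Let $C_{n,j}$ count the observations at the $j$th atom of $P_0$. Then $p(\mathbf n)\ge\E\prod_j\tilde P_j^{C_{n,j}}$, the expectation being under the prior. The strong law, Fubini's theorem and Fatou's lemma give $e^{n(\Ent(P_0)+\varepsilon)}p(\mathbf n)\to\infty$ almost surely. Since $(n-k)\Ent(q)\ge n\,\Ent(P_0)-o(n)$, we get $\bar p\ge e^{-o(n)}$.

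\emph{Part 2, infinite entropy.} Fix $\beta\in(\alpha,1)$. Under $\PD(\alpha,0)$ the sum $\sum_iP_i^\beta$ is almost surely finite. So the probability densities $g_0$ that vanish outside a set $\{\sum_iP_i^\beta\le A\}$ are $L^1$-dense among all probability densities. Under such a prior, Jensen's inequality gives $\sum_jq_j\log(Q_j^\beta/q_j)\le\log A$. Hence
\[
\Delta\ge(\beta^{-1}-1)\Ent(q)-\beta^{-1}\log A\to\infty,
\]
and~\eqref{key} gives $n^{-1}\log\bar p\to-\infty$.

Now take the Gibbs-type prior with the mixing law $\sigma_n$ from the proof of Proposition~\ref{lower}, where $u_n=1/2$. It has a density $h_n(T)$. By \eqref{spike} and~\eqref{pbar}, it satisfies $\bar p\ge e^{-nJ(1/2)-o(n)}$. Under $(1-\eta)g_0+\eta h_n(T)$, the posterior weight of the second component therefore tends to one, and $R\to1/2$.

The category argument of Proposition~\ref{lower} now applies in the space of densities with respect to $\PD(\alpha,0)$. For a generic density, almost surely $\E_nR\to1/2$ along a subsequence. Since $\E_nP\ge(\E_nR)H$, consistency would force $P_0\ge H/2$, which is impossible for discrete $P_0$. Finally, a generic density is positive almost everywhere, because for each $i$ the densities whose zero set has measure less than $1/i$ form a dense open set.
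\end{proof}

\section{Examples}
We first check the conditions of Theorems~\ref{thm3} and~\ref{thm4} for familiar priors, and then turn to particular $P_0$.

\begin{prop}\label{suff}
Each of the following implies consistency at every discrete $P_0$.
\begin{enumerate}
\item For some $A>1$ and all large $j$, $\nu([j,Aj])\ge e^{-Aj}$.
\item The law $\nu$ has an eventually non-increasing density or, for $\alpha<0$, an eventually non-increasing mass function.
\item $\alpha\ge0$, and $\Prob(\Theta>y)\le y^{-\delta y}$ for some $\delta>0$ and all large $y$.
\end{enumerate}
\end{prop}

\begin{proof}
We verify~\eqref{G}. In the first case its left side is at most $L^{-Lj}$, so $L=\max(A,e)$ works. In the second take $L=3$, and let $f_j$ be the supremum of the density or mass function beyond $3j$. For large $j$ the left side is at most $f_j$, and $\nu([j,3j])\ge f_j$. In the third, the left side is at most $j^{-\delta Lj}$ and the right side is at least $c^jj^{-j}$, so any $L>\max(1,1/\delta)$ works.
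\end{proof}

\subsection{Pitman--Yor, generalized gamma and Mittag-Leffler priors}
For these three families $h(t)$ is proportional to $t^{-\vartheta}$, to $e^{-st}$ and to $t^{-\vartheta}e^{-st^{-\alpha}}$, respectively~\cite{HJL,James23}. In each case $\log h(t)=o(\theta)$ as $t\to0$, so $\Theta$ has density
\[
\exp\Bigl\{-\frac{1-\alpha}{\alpha}\,\theta+o(\theta)\Bigr\},\qquad\theta\to\infty.
\]
By Proposition~\ref{suff}, these priors are consistent at every discrete $P_0$. Condition~\eqref{D} would make all exponential moments of $\Theta$ finite, so they are inconsistent at every non-atomic $P_0\ne H$. This recovers the known results for the first two families and adds the third.

Suppose instead that $h(t)\propto\exp(-t^{-\beta})$ with $\beta>0$. For $\beta\le\alpha/(1-\alpha)$ the conclusions are the same. For larger $\beta$, $(\E[\Theta^s])^{1/s}$ is of order $s^{\alpha/(\beta(1-\alpha))}$, and log-convexity gives~\eqref{D}. These priors, like each $\PD(\alpha|t)$, are consistent at all discrete and all non-atomic distributions.

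\subsection{Mixtures of Dirichlet priors}
For $\alpha=0$, condition~\eqref{D} is the exact replacement for the boundedness assumption of~\cite{FD83}, in the case of a fixed non-atomic base measure. A half-normal prior on $\Theta$ is consistent at every distribution. A gamma prior is consistent at every discrete distribution and at no non-atomic one other than $H$.

For $\alpha<0$, Proposition~\ref{suff}(2) is the sufficient condition of~\cite{DLP} for discrete $P_0$. For non-atomic $P_0$ they require $\Prob(M=m+1)/\Prob(M=m)=O(1/m)$. By~\eqref{Dminus} it is enough that this ratio tends to zero.

\subsection{Heavy-tailed distributions}
Let $\pi_j$ be of order $j^{-1/\beta}$, with $0<\alpha<\beta<1$. Then $\Phi_n$ is of order $n^\beta$, and in Theorem~\ref{thm2}
\[
r_n\sim\alpha(\beta-\alpha)\,\frac{\Phi_n\log n}{n}.
\]
For $\beta>1/2$ the empirical measure has expected total variation error $O(n^{\beta-1})$. Since $\|P-P_0\|\ge R$, a generic Gibbs-type posterior is slower by a factor $\log n$ along a subsequence.

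If $\pi_j$ is of order $1/(j\log^2j\,\log\log j)$, then $\kappa=0$ and the entropy is infinite. Every Gibbs-type prior with $\alpha\ge0$ is then consistent, although some priors equivalent to $\PD(\alpha,0)$ are not. If $\pi_j\sim A/(j\log^2j)$, then $\kappa=A$. For $\alpha=1/2$ the largest asymptotic error is then the solution of
\[
r^*-\log(1-r^*)=A/2 .
\]

We close with an explicit inconsistent pair. For any $0\le\alpha<1$, take
\[
\pi_j\propto\frac{1}{j\,\{\log(j+1)\}^{3/2}},\qquad\nu=\sum_{i\ge1}2^{-i}\delta_{\theta_i},\qquad\theta_i=2^{2^i}.
\]
By~\eqref{Phi}, $K_n\log n/n\to\infty$ almost surely. Let $n=\theta_i$. By Proposition~\ref{est}(1), the atom $\theta_i$ contributes at least $n^{ak}e^{-Cn}$ to $\int\ell\,d\nu$, and the smaller atoms contribute at most $\Gamma(a)n^{ak/2}$. By~\eqref{U}, the larger atoms contribute at most $Cn^{b+ak}n^{-(n-k-1)}$. So $\Pi_n(\Theta=n)\to1$, and $R\to\rho(1)$ by Proposition~\ref{est}(3). Along these sample sizes the posterior concentrates at $\rho(1)H+(1-\rho(1))P_0$. For a mixture of Dirichlet processes this limit is $(H+P_0)/2$.

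\end{document}
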